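# On the Asymptotic Limits of Adaptive Testing for Reliability Assessment of Software with Hidden State

Claude

*Autonomous unpublished manuscript*

**Abstract**—Adaptive Testing (AT) can assess software reliability with fewer tests than Operational Testing (OT), because it sends tests to the subdomains where failures concentrate. Its guarantees assume that earlier tests affect a verdict only through a visible state, if at all. This paper determines how much of the saving survives when the software may depend weakly on a hidden history. Performance is the local minimax mean squared error over all strategies and estimators. The tester may restart the software but may not copy its state.

Three results are proved. First, around any finite ergodic model with visible state, one hidden bit that is set with probability $\gamma$ per test reduces the asymptotic saving to $O(\gamma)$. Second, around a stateless model, suppose that the history is forgotten after $k$ operational demands. The optimal asymptotic error then lies between $4/9$ and $e$ times that of the best allocation moving only a fraction $1/k$ of the tests. For large $k$ the saving is $(\kappa+o(1))/(4k)$, where $\kappa$ is the squared coefficient of variation of the subdomain variances. Third, around a stateless model, suppose that the history is forgotten at geometric rate $\rho$, and that the bound on its effect lies between $t^{-1/2}\ln t$ and $(\ln t)^{-2}$. The saving with $t$ tests is then $(\kappa\ln(1/\rho)+o(1))/(2\ln t)$. A strategy that does not know the failure rates attains the upper bounds on the error in the last two results.

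**Index Terms**—Adaptive testing, hidden state, operational profile, software reliability, minimax risk

## 1 Introduction

The software in an aircraft or a payment system serves long sequences of demands. Its probability of failure per demand must be estimated before deployment, usually from a limited number of expensive tests. Operational Testing (OT) draws these tests from the operational profile, that is, from the distribution of demands in the field [2].

Adaptive Testing (AT) aims to do better by using the verdicts already seen to choose the next test [3]. Lv, Yin and Cai [1] proposed a gradient rule, AT-GD, whose allocation converges to the optimal allocation (OA) of Neyman [4]. When failures concentrate in rarely used subdomains, OA needs far fewer tests than OT. The aim of [1] was to guarantee this advantage, so that AT could be trusted on mission-critical systems.

The guarantee rests on the fourth assumption of [1], that outputs do not depend on the testing history. That paper itself describes how the assumption can fail: a test passes but leaves an unobserved faulty status, which makes a later test fail. It regards this as a difficulty shared by all strategies, and lists the relaxation of its assumptions as future work.

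The difficulty is not shared equally, however. OT produces faulty statuses as often as the field does, and other strategies need not. The question is therefore whether any strategy keeps an advantage over OT once such a status cannot be excluded. If the state is visible, the gain from optimal design can be arbitrarily large [9]. If it is hidden, minimax rates are known for data from a prescribed testing policy [12]. To our knowledge, the optimum over all strategies has not been determined in the hidden case.

This paper determines it in a local minimax sense. The true system is close to a nominal model, and restarts are free, but the state cannot be copied.

- **One hidden bit is enough to remove the advantage.** Take any finite ergodic model with visible state, and allow one slowly changing hidden bit of arbitrarily small effect. The asymptotic saving over OT tends to zero with the rate at which the bit changes (Theorem 1).
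- **With recovery time $k$, about one test in $k$ can be steered.** For a stateless nominal model, this describes the optimal asymptotic error up to universal constants. The leading term of the saving for large $k$ is found exactly (Theorem 2).
- **Fast forgetting does not restore the advantage.** For a stateless nominal model with geometric forgetting and small history effects, the saving is of order $1/\ln t$, with an explicit constant (Theorem 3).

The lower bounds come from systems whose hidden effect weakens whenever it is tested more intensely than in the field. Such a system limits the information gathered along every test sequence, so no form of feedback can defeat it.

Section 2 sets up the model. Section 3 states the theorems and the new strategy, and Section 4 illustrates them and discusses their scope. Section 5 reviews related work and Section 6 concludes. The proofs are in the appendices.

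## 2 Problem Formulation

### 2.1 Assumptions

1. The software is frozen and $t$ tests are available. Before any test the tester may restart the software at no cost. The internal state cannot be saved and restored.
2. Before test $n$ the tester sees a *visible state* $S_n$ from a finite set, and chooses a subdomain $X_n$ from a finite set admissible at $S_n$. The test returns a verdict $Z_n$ (1 for failure, 0 for success) and a visible state $S_n'$. Then $S_{n+1}=S_n'$, unless a restart returns the software to its initial state.
3. A *system* $M$ specifies the law of $(Z_n,S_n')$ given $X_n$ and all tests and results since the last restart.
4. In operation there are no restarts, and $X_n$ is drawn from a known profile $p(\cdot\mid S_n)$ that is positive on the admissible subdomains. The reliability is $1-\mu(M)$, where $\mu(M)$ is the long-run average probability of failure in operation.
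5. There is a *nominal model* $K(z,s'\mid s,i)$, under which the visible state in operation is an irreducible aperiodic Markov chain. Its stationary law is $\pi$ and its failure rate is $\mu_0$.

The visible state can encode a usage model, restrictions on the order of tests, or any fixed number of past inputs and verdicts. The *stateless case* is the model of [1]. It has one visible state, a profile $p_1,\dots,p_m$, and nominal failure rates $\theta_i\in(0,1)$.

A *strategy* chooses restarts and subdomains using the observations and independent random numbers, and then reports an estimate $\hat\mu$. For a class $\mathcal C$ of systems, let

$$V_t(\mathcal C)=\inf_{\text{strategies}}\ \sup_{M\in\mathcal C}\ t\,E_M\big(\hat\mu-\mu(M)\big)^2 .$$

The strategy may depend on $\mathcal C$, and hence on $K$. The lower bounds therefore hold even for a tester who, like OA, knows the nominal failure rates.

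### 2.2 Operational Testing and Optimal Allocation

Let $b$ solve the Poisson equation

$$b(s)+\mu_0=\sum_i p(i\mid s)Q(s,i),\qquad Q(s,i)=E_K[Z+b(S')\mid s,i].$$

Define

$$d=Z+b(S')-Q(s,i),\qquad A(s,i)=Q(s,i)-b(s)-\mu_0,\qquad v(s,i)=E_K[d^2\mid s,i].$$

A subscript $n$ means evaluation at test $n$. For every system,

$$Z_n-\mu_0=d_n+A_n+b(S_n)-b(S_n'),\qquad \sum_i p(i\mid s)A(s,i)=0. \tag{1}$$

The term $A_n$ reflects the tester's own random choice and can be removed as a control variate [13]. The remaining variance of OT is

$$V_{OT}=\sum_{s,i}\pi(s)p(i\mid s)v(s,i),$$

which is assumed positive. Write $w=v/V_{OT}$, so that $w$ has mean one in nominal operation. The *saving* over OT is $1-V_t/V_{OT}$.

In the stateless case $d=Z-\theta_i$ and $v_i=\theta_i(1-\theta_i)$. Thus

$$V_{OT}=\sum_i p_iv_i,\qquad V_{OA}=\Big(\sum_i p_i\sqrt{v_i}\Big)^2,$$

where OA uses proportions $q_i\propto p_i\sqrt{v_i}$. Put $\kappa=\sum_i p_i(w_i-1)^2$. Then $V_{OA}<V_{OT}$ exactly when $\kappa>0$.

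### 2.3 Systems with Hidden State

**One hidden bit.** A system in $\mathcal B(\gamma,\delta)$ has an unobserved bit $B_n$, equal to 0 initially and after each restart. The result of test $n$ has law $K(\cdot\mid S_n,X_n)$ if $B_n=0$, and law $K_1(\cdot\mid S_n,X_n)$ if $B_n=1$. The two laws are within $\delta$ in total variation. Independently of the result, the next bit is 1 with a probability $\phi(S_n,X_n,B_n)\ge\gamma$.

The next two classes concern the stateless case. Let $\vartheta_n$ be the failure probability of test $n$ given $X_n$ and the history. A system is *$\delta$-close* if $|\vartheta_n-\theta_{X_n}|\le\delta$ always. It has *recovery profile* $\beta$ if the following holds after every history and for every $j\ge1$: when the next $j$ tests are drawn independently from $p$, the last of them fails with probability within $\beta(j)$ of $\mu(M)$.

**Recovery time $k$.** The class $\mathcal M(k,\delta)$ consists of the $\delta$-close systems with $\beta(j)=0$ for $j\ge k$.

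**Geometric recovery.** The class $\mathcal F(\rho,\delta)$ consists of the $\delta$-close systems with $\beta(j)=\rho^j$.

## 3 Asymptotic Analysis and Adaptive Solution

### 3.1 One Hidden Bit

Let $0<\gamma\le1/(1+w_{\max})$. For small $\varepsilon\ge0$, consider the system

$$K_1=K\,(1+\varepsilon d),\qquad \phi(s,i,0)=\gamma,\qquad \phi(s,i,1)=1-\gamma w(s,i). \tag{2}$$

In the stateless case, a faulty status appears with probability $\gamma$ per test and raises $\theta_i$ to $\theta_i+\varepsilon v_i$. A test from subdomain $i$ clears it with probability $\gamma w_i$. The standard estimator is misled by this system.

**Observation 1.** *In the stateless case, let $\kappa>0$ and $0<\varepsilon<1$, and draw subdomains independently with the nominal OA proportions. On system (2), the estimator $1-\sum_ip_i\hat\theta_i$, with $\hat\theta_i$ the observed failure frequencies, converges to a value strictly above the true reliability.*

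**Explanation.** See Appendix A.

One might hope that a better strategy could remove this bias and keep part of the saving. For a slowly changing bit, almost none of it can be kept.

**Theorem 1.** *Let $K$ be any nominal model and let $0<\gamma\le1/(1+w_{\max})$.*

*(a) There is a constant $C$, depending only on $K$ and $p$, such that for every $\delta>0$,*
$$\liminf_{t\to\infty}V_t(\mathcal B(\gamma,\delta))\ge(1-C\gamma)V_{OT}.$$
*In the stateless case one may take $C=(1+w_{\max})/2$.*

*(b) OT, with an estimator that does not use $K$, satisfies*
$$\limsup_{t\to\infty}\sup_{M\in\mathcal B(\gamma,\delta)}t\,E_M(\hat\mu-\mu(M))^2\le V_{OT}+O(\delta)\qquad(\delta\to0,\ \gamma\text{ fixed}).$$

**Proof.** See Appendix B. □

Letting $t\to\infty$, then $\delta\to0$, then $\gamma\to0$, the minimax error tends exactly to $V_{OT}$. In this sense OT is the globally optimal strategy.

### 3.2 AT-W Algorithm

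The remainder of this section treats the stateless case with $k\ge2$. For a positive probability vector $q$, define

$$\chi(q)=\sum_i\frac{p_i^2}{q_i},\qquad U(q;v)=\chi(q)^{k-1}\sum_i\frac{p_i^2v_i}{q_i},\qquad U_k=\min_qU(q;v).$$

Adaptive Testing with Window weights (AT-W) proceeds as follows.

1. Run $\ell=\lceil\sqrt t\,\rceil$ tests from each subdomain, and let $F_i$ be the number of failures in subdomain $i$. Put $\hat\theta_i=(F_i+1)/(\ell+2)$ and $\hat v_i=\hat\theta_i(1-\hat\theta_i)$.
2. Choose $\hat q$ to minimize $U(q;\hat v)$.
3. Draw the remaining subdomains independently from $\hat q$, without restarts.
4. With $t'=t-m\ell-k+1$, assumed positive, report

$$\hat\mu=\sum_ip_i\hat\theta_i+\frac1{t'}\sum_{n=t-t'+1}^{t}\omega_n\,(Z_n-\hat\theta_{X_n}),\qquad \omega_n=\prod_{j=n-k+1}^{n}\frac{p_{X_j}}{\hat q_{X_j}} .$$

The weights $\omega_n$ are the partial-history weights of Hu and Wager [12], and the centering is the doubly robust one [14]. The new element is the choice of $\hat q$. By (8) below, $\hat q_i\propto p_i\sqrt{\hat v_i+\lambda}$ for some $\lambda>0$. This is the OA formula with a common constant added to all variances.

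### 3.3 Bounded Recovery Time

Consider the OA problem when only a fraction $1/k$ of the tests may be moved away from the operational profile:

$$W_k=\min\Big\{\sum_i\frac{p_i^2v_i}{q_i}\ :\ \sum_iq_i=1,\ \ q_i\ge\Big(1-\frac1k\Big)p_i\Big\}.$$

This quantity equals $V_{OA}$ at $k=1$ and tends to $V_{OT}$ as $k\to\infty$. Write

$$\underline V_k=\lim_{\delta\to0}\liminf_{t\to\infty}V_t(\mathcal M(k,\delta)),\qquad \overline V_k=\lim_{\delta\to0}\limsup_{t\to\infty}V_t(\mathcal M(k,\delta)).$$

**Theorem 2.** *Consider the stateless case.*

*(a) For all $m$, $p$, $\theta$ and $k\ge2$,*
$$\tfrac49W_k\le\underline V_k\le\overline V_k\le U_k\le e\,W_k .$$
*The bound $U_k$ is achieved by AT-W, which is exactly unbiased on $\mathcal M(k,\delta)$.*

*(b) For fixed $p$ and $\theta$, as $k\to\infty$, each of $\underline V_k$, $\overline V_k$ and $U_k$ equals*
$$V_{OT}\Big(1-\frac{\kappa+o(1)}{4k}\Big).$$

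*(c) Let $t\ge k\ge2$ and $\delta>0$. Every strategy that is unbiased on $\mathcal M(k,\delta)$ has variance at least $4W_k/(9t)$ on the nominal system. Some such strategy, using $\theta$, has variance $U_k/(t-k+1)$ there.*

**Proof.** See Appendix D. □

Part (c) is the counterpart of the OA solution in [1]. It involves no limit, so it also applies when few failures are observed. The cost in (c) is paid even if the software is in fact stateless.

### 3.4 Geometric Recovery

**Theorem 3.** *In the stateless case, fix $0<\rho<1$ and let $t^{-1/2}\ln t\le\delta_t\le(\ln t)^{-2}$. Then, as $t\to\infty$,*

$$V_t(\mathcal F(\rho,\delta_t))=V_{OT}\Big(1-\frac{\kappa\ln(1/\rho)+o(1)}{2\ln t}\Big).$$

*AT-W with $k=\lceil\ln(\sqrt t\,\ln^2t)/\ln(1/\rho)\rceil$ attains this expansion.*

**Proof.** See Appendix D. □

The classes grow with $\delta$, so $\liminf_tV_t(\mathcal F(\rho,\delta))\ge V_{OT}$ for every fixed $\delta>0$. No first-order saving remains, however small $\rho$ and $\delta$ are.

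## 4 Illustration and Discussion

### 4.1 Numerical Examples

The figures below are evaluations of the theorems, not experiments.

Take six equally likely subdomains, essentially the first GCC profile of [1]. Without hidden state, OA can save up to $5/6$ of the tests. Here $w_{\max}\le6$. By Theorem 1, a hidden bit with $\gamma=0.01$ limits the asymptotic saving to 3.5 percent, whatever the failure rates.

Next take two subdomains with $p_1=0.01$, in the limit $v_2/v_1\to0$. OA is then 100 times as efficient as OT, while $V_{OT}/W_k=1+99/k$. By Theorem 2, the best asymptotic efficiency ratio lies between 4 and 25 for $k=10$, and is below 4.5 for $k=100$. A large gain thus requires the failure-prone subdomain to be used rarely within one recovery time.

### 4.2 Checkpoints

Restarts do not help in any of the theorems. The ability to save and restore the state does.

**Observation 2.** *Drop the last sentence of Assumption 1, and let saving and restoring be free. In the stateless case, for every fixed $k$, a strategy using $\theta$ has asymptotic normalized error at most $V_{OA}+O(\delta)$ on $\mathcal M(k,\delta)$.*

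**Explanation.** See Appendix A.

### 4.3 Threats to Validity

1. The minimax bounds concern the worst system in a class. A strategy can do better on a particular system, as OA does on the nominal one. A tester who can exclude the systems constructed here, for example by analyzing the code, is not bound by them.
2. The target is the long-run failure rate. If the software is restarted before every demand in the field, the stateless model applies and OA remains the benchmark.
3. Except for Theorem 2(c), the statements are asymptotic and local. AT-W needs to know $k$ or $\rho$, and its first stage is not tuned for small budgets.

## 5 Related Work

First, this paper is related to adaptive stratified sampling. Convergence to the Neyman allocation is studied in [1], [5], and finite-time bounds are given in [6]. Armstrong [7] proves that the Neyman bound cannot be improved to first order by adaptive designs. These works assume that samples do not affect one another.

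Second, it is related to the design of experiments on Markov systems. Gutjahr [8] applies importance sampling to Markov usage models. Glynn, Johari and Rasouli [9] characterize efficient designs for comparing the long-run rewards of two observed chains, using the Poisson equation and a convex program. The variances $v(s,i)$ above are of the kind used there. For finite episodes, behavior policies that improve on sampling from the target policy are constructed in [10], [11], and allocation between two treatments is optimized in [16]. Theorem 1 shows that, for a long-run average under one profile, first-order gains over OT do not survive one slow hidden bit.

Third, it is related to policy evaluation with hidden state. The closest work is that of Hu and Wager [12]. They prove that a prescribed behavior policy gives polynomial minimax rates that depend on its overlap with the target policy and on the mixing time. Hardness results for history-dependent logging are given in [17]. Here the behavior policy is optimized over all adaptive strategies. The rate is then parametric, and the question is the constant.

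Fourth, dependence between software runs is modeled in [18], and its effect on conservative Bayesian claims is studied in [19]. Those works address inference rather than test selection.

Finally, three ideas have antecedents elsewhere. Gevers and Ljung [20] showed, for high-order linear models, that the best identification experiment can be to operate the system as it is intended to be used. Lower limits on $q_i/p_i$, as in $W_k$, appear in defensive importance sampling [15]. The budget sharing in Lemma 2 resembles the token buckets of network traffic control.

## 6 Conclusions and Future Work

The advantage of AT over OT depends on the assumption that the relevant state is visible. In the local minimax sense, one slow hidden bit makes OT asymptotically optimal around every finite ergodic model. Around a stateless model, recovery time $k$ leaves a saving of $(\kappa+o(1))/(4k)$, and geometric recovery with small history effects leaves a saving of order $1/\ln t$. AT-W attains both. With bounded recovery time, checkpoints restore the OA error as the history effect vanishes.

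It remains open to extend Theorems 2 and 3 to nominal models with several visible states, and to find a closed form for the optimum at finite $k$. Measuring recovery times of real systems would show how much saving is available in practice.

## Appendix A

**Explanation of Observation 1.** Let subdomains be drawn independently from $q$. The bit is then a two-state Markov chain, set with probability $\gamma$ and cleared with probability $\gamma\sum_iq_iw_i$, and $B_n$ is independent of $X_n$. Hence

$$\sum_ip_i\hat\theta_i\to\mu_0+\frac{\varepsilon V_{OT}}{1+\sum_iq_iw_i}\quad\text{almost surely}.$$

Taking $q=p$ gives $\mu(M)=\mu_0+\varepsilon V_{OT}/2$. For OA, $\sum_iq_iw_i=E_pw^{3/2}/E_pw^{1/2}>1$, because $w$ and $\sqrt w$ have positive covariance when $\kappa>0$. The failure rate is therefore underestimated.

**Explanation of Observation 2.** Work in rounds. In each round, run $k-1$ operational tests and save the state. Then run $J=\lceil1/\delta\rceil$ tests, each from the saved state, with subdomains drawn from the OA proportions $q$. Average $\mu_0+(p_X/q_X)(Z-\theta_X)$ over these $J$ tests, and start the next round from the saved state.

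Given the saved history, this average has mean within $\delta$ of $\mu_0$ and variance at most $(V_{OA}+O(\delta))/J$. Given the previous rounds, its mean is $\mu(M)$, by the recovery condition. The errors of different rounds are thus orthogonal. Averaging over rounds gives an asymptotic normalized error of at most

$$(J+k-1)\big(\delta^2+(V_{OA}+O(\delta))/J\big)=V_{OA}+O(\delta).$$

## Appendix B

All minimax lower bounds use the van Trees inequality [21], with prior density $(2/\varepsilon_0)\sin^2(\pi\varepsilon/\varepsilon_0)$.

**Lemma 1** ([21]). *Let $P_\varepsilon$, $0\le\varepsilon\le\varepsilon_0$, be a regular family with Fisher information at most $I$. Let $\mu(\varepsilon)$ be continuously differentiable with $\mu'\ge a\ge0$. Then every estimator satisfies*
$$\sup_\varepsilon E_\varepsilon(\hat\mu-\mu(\varepsilon))^2\ge\frac{a^2}{I+4\pi^2/\varepsilon_0^2}.$$

We include the strategy's random numbers in the data. The likelihood ratio to $P_0$ is then a product of ratios of conditional probabilities of the test results. In our families it is smooth and positive, and takes finitely many values, so regularity holds. The score is a sum of martingale differences, one for each test.

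### B.1 Uniform Ergodicity

Choose $r$ and $\eta>0$ such that all $r$-step transition probabilities of the nominal operational chain are at least $2\eta$. Let $r\delta\le\eta$. From any starting point, a system in $\mathcal B(\gamma,\delta)$ in operation reaches a given visible state after $r$ steps with probability at least $\eta$. The bit is then 1 with conditional probability at least $\gamma$.

Thus $(S_n,B_n)$ satisfies a Doeblin condition, uniformly over the class. It has a unique stationary law. For any function $f$ of one step of the chain, with stationary mean $\bar f$, sums over $n$ consecutive steps satisfy

$$E\Big(\sum_j(f_j-\bar f)\Big)^2\le C_\gamma\|f\|_\infty^2\,n. \tag{3}$$

The stationary law of $S$ moves by at most $\delta$ under one nominal step, so it is within $O(\delta)$ of $\pi$. The stationary law of $(S,X,Z,S')$ is therefore within $O(\delta)$ of the nominal one.

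### B.2 Proof of Theorem 1(a)

Use the systems (2) with $0\le\varepsilon\le\varepsilon_0$. Since $E_K[d\mid s,i]=0$, they lie in $\mathcal B(\gamma,\delta)$ for small $\varepsilon_0$. Fix any strategy. Constants in $O(\varepsilon)$ may depend on $\gamma$, but not on $t$ or the strategy.

*Step 1: the information.* Let $y_n$ be the probability that $B_n=1$ given the observations before test $n$. The choice of $X_n$ carries no further information about $B_n$, so the result of test $n$ has conditional law $K(1+\varepsilon y_nd)$. After a restart $y_n=0$. Otherwise, by Bayes' rule,

$$y_{n+1}=\gamma+(1-\gamma-\gamma w_n)\,G(y_n,\varepsilon d_n),\qquad G(y,u)=\frac{y(1+u)}{1+yu}.$$

Here $0\le1-\gamma-\gamma w_n\le1-\gamma$. For small $\varepsilon_0$ we have $0\le(1-\gamma)\partial_yG\le1-\gamma/2$ and $|\partial_uG|\le1$. By induction, $\dot y_n=\partial y_n/\partial\varepsilon$ satisfies $|\dot y_n|\le2\|d\|_\infty/\gamma$ on every history.

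Hence $y_n=x_n+O(\varepsilon)$, where $x_n\in[0,1]$ is the value at $\varepsilon=0$. It starts from 0 after each restart and follows

$$x_{n+1}=x_n+\gamma(1-x_n-w_nx_n). \tag{4}$$

The $n$th score increment is $(y_n+\varepsilon\dot y_n)d_n/(1+\varepsilon y_nd_n)$. Its conditional variance is $V_{OT}\,w_nx_n^2+O(\varepsilon)$.

*Step 2: a bound along every test sequence.* Squaring (4) gives

$$x_{n+1}^2-x_n^2=2\gamma\big(x_n(1-x_n)-w_nx_n^2\big)+\gamma^2(1-x_n-w_nx_n)^2 .$$

Sum this over a run of tests between restarts, defining the final value of $x$ by (4). The left side has a nonnegative sum, because the run starts at $x=0$. Also $(1-x-wx)^2\le(1-x)^2+w_{\max}wx^2$. Adding over all runs,

$$\Big(1-\frac{\gamma w_{\max}}2\Big)\sum_{n=1}^tw_nx_n^2\le\sum_{n=1}^t\Big(x_n(1-x_n)+\frac\gamma2(1-x_n)^2\Big)\le\frac{t}{4(1-\gamma/2)} .$$

The Fisher information is therefore at most

$$t\Big(\frac{V_{OT}}{4(1-\gamma/2)(1-\gamma w_{\max}/2)}+O(\varepsilon_0)\Big). \tag{5}$$

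*Step 3: the change in reliability.* By B.1, the stationary law in operation is unique, and hence a smooth rational function of $\varepsilon$ near 0. Taking stationary means in (1) gives $\mu(\varepsilon)-\mu_0=\varepsilon E_\varepsilon[vB]$. Thus $\mu'(0)=V_{OT}E[wB]$, where $E$ is the stationary mean at $\varepsilon=0$.

The bit is set and cleared equally often, so $E[1-B]=E[wB]$. Consequently

$$2E[wB]=1+E[(w-1)B].$$

Let $f$ solve $f(s)=E[w-1+f(S')\mid S=s]$, and let $B'$ be the next bit. At $\varepsilon=0$, the pair $(X,S')$ is independent of $B$ given $S$. By this and stationarity,

$$E[(w-1)B]=E[B(f(S)-f(S'))]=E[(B'-B)f(S')].$$

Since $P(B'\ne B)=2\gamma E[1-B]\le2\gamma$, we obtain $\mu'(0)\ge V_{OT}(1-2\gamma\|f\|_\infty)/2$.

*Step 4.* Put $C=4\|f\|_\infty+(1+w_{\max})/2$. We may assume $C\gamma<1$. Apply Lemma 1 with (5), let $t\to\infty$, and then let $\varepsilon_0\to0$. This gives

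$$\liminf_tV_t\ge V_{OT}(1-2\gamma\|f\|_\infty)^2\Big(1-\frac\gamma2\Big)\Big(1-\frac{\gamma w_{\max}}2\Big)\ge(1-C\gamma)V_{OT}.$$

In the stateless case $f=0$. □

### B.3 Proof of Theorem 1(b)

Run OT. Let $\hat K$ be the empirical kernel of the first $\ell=\lceil\sqrt t\,\rceil$ tests, and compute $\hat A$ from $\hat K$ as $A$ is computed from $K$. Set $\hat A=0$ if $\hat K$ is undefined or reducible, or if $\|\hat A\|_\infty>\ln t$. Report the average of $Z_n-\hat A_n$ over the remaining $t-\ell$ tests.

By (3) and Chebyshev's inequality, the empirical frequencies of $(S,X,Z,S')$ are within $\ell^{-1/4}$ of their stationary values, except with probability $O(\ell^{-1/2})$. The map $K\mapsto A$ is smooth near the nominal model. By B.1, $E\|\hat A-A\|_\infty^2=O(\delta^2)+o(1)$, uniformly over the class.

Let $\bar d_n=E[d_n\mid S_n,X_n,B_n]$. It is $O(\delta)$, and by (1) its stationary mean is $\mu(M)-\mu_0$. Again by (1), with sums over $n>\ell$,

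$$(t-\ell)(\hat\mu-\mu(M))=\sum(d_n-\bar d_n)+\sum(\bar d_n-\mu(M)+\mu_0)+\sum(A_n-\hat A_n)+O(1).$$

The first sum is a martingale with conditional variances $v_n+O(\delta)$, so its second moment is $t(V_{OT}+O(\delta)+o(1))$. The second has second moment $O(\delta^2t)$, by (3). The third is a martingale, because $A$ and $\hat A$ are both centered under $p(\cdot\mid s)$. Its second moment is $t(O(\delta^2)+o(1))$. Minkowski's inequality completes the proof. □

## Appendix C

### C.1 Systems That Ration Information

Fix $k\ge2$, positive numbers $c_1,\dots,c_m$, and $L>0$. Let $X,X^1,X^2,\dots$ be independent draws from $p$. Put $T_0=0$ and $T_a=c_{X^1}+\dots+c_{X^a}$, and define

$$N(x)=\#\{0\le a<k:T_a<x\},$$

$$g=\frac1L\sum_{a=0}^{k-1}\big[\min(T_a+c_X,L)-\min(T_a,L)\big]=\frac1L\int_0^{c_X}N(L-u)\,du. \tag{6}$$

Let $\bar h=E\sqrt{v_Xg}$ and $H=(k\,v_{\max}c_{\max}/L)^{1/2}$.

**Lemma 2.** *For $0<\delta<v_{\min}$ there is a family $\mathcal C\subset\mathcal M(k,\delta)$, whose members have $\beta(j)\le\delta$ for all $j$, such that for every $t$,*

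$$V_t(\mathcal C)\ge\frac{\bar h^2}{(1-\delta/v_{\min})^{-1}+4\pi^2H^2/(t\delta^2)}. \tag{7}$$

*Every strategy that is unbiased on $\mathcal C$ has variance at least $\bar h^2/t$ on the nominal system.*

**Proof.** Given a test sequence, define $g_n$ by the sum in (6) with $X=X_n$ and $X^a=X_{n-a}$. Omit the terms for which test $n-a$ does not exist or precedes the last restart. Put $h_n=(v_{X_n}g_n)^{1/2}$, so that $0\le h_n\le H$. Let $\mathcal C$ consist of the systems

$$\vartheta_n=\theta_{X_n}+\varepsilon h_n,\qquad0\le\varepsilon\le\delta/H .$$

The value $h_n$ depends only on the last $k$ subdomains. After any history, the $j$th operational test therefore fails with probability $\mu_0+\varepsilon\bar h$ if $j\ge k$. For every $j$, this probability lies in $[\mu_0,\mu_0+\delta]$. This proves the claims about membership and gives $\mu'(\varepsilon)=\bar h$.

Group the terms of $\sum_ng_n$ according to $j=n-a$. The terms with a given $j$ are

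$$\frac1L\big[\min(c_{X_j}+\dots+c_{X_n},L)-\min(c_{X_j}+\dots+c_{X_{n-1}},L)\big]$$

for consecutive $n$ starting at $j$. They telescope to at most 1. In effect, each test supplies one unit of information, which it shares with its next $k-1$ successors. Hence, for every sequence of tests and restarts,

$$\sum_{n=1}^th_n^2/v_{X_n}=\sum_{n=1}^tg_n\le t .$$

The Fisher information is $E_\varepsilon\sum_nh_n^2/(\vartheta_n(1-\vartheta_n))$, and $\vartheta_n(1-\vartheta_n)\ge v_{X_n}-\delta$. It is thus at most $t/(1-\delta/v_{\min})$, and at most $t$ when $\varepsilon=0$. Lemma 1 gives (7). The Cramér–Rao inequality at $\varepsilon=0$, where the right derivative suffices, gives the last claim. □

### C.2 The Error of AT-W

**Lemma 3.** *On every $\delta$-close system with recovery profile $\beta$, AT-W satisfies*

$$\big(t'E(\hat\mu-\mu(M))^2\big)^{1/2}\le\sqrt{U_k}+C\sqrt k\,(\delta+t^{-1/4})+\sqrt t\,\beta(k),$$

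*where $C$ depends only on $p$ and $\theta$. If $\beta(k)=0$, the estimate is unbiased.*

**Proof.** For any positive $v$, the function $U(\cdot\,;v)$ tends to infinity at the boundary of the simplex, so it has an interior minimizer $q$. The Lagrange condition for $\ln U$ is

$$\frac{p_i^2}{q_i^2}\Big(\frac{v_i}{\sum_jp_j^2v_j/q_j}+\frac{k-1}{\chi(q)}\Big)=k, \tag{8}$$

where the multiplier is found by multiplying by $q_i$ and summing. It follows that $p_i/q_i\le(k\chi/(k-1))^{1/2}$. Averaging under $p$ gives $\chi\le k/(k-1)$, and hence $\chi^k\le4$. This holds for $\hat q$ and for the minimizer $q^*$ of $U(\cdot\,;v)$.

Put $\Delta=\delta+\max_i|\hat\theta_i-\theta_i|$. Each $F_i$ is a martingale plus a term within $\ell\delta$ of $\ell\theta_i$, so $E\Delta^2=O(\delta^2+t^{-1/2})$. Since $|\hat v_i-v_i|\le\Delta-\delta$,

$$U(\hat q;v)\le U(\hat q;\hat v)+4(\Delta-\delta)\le U(q^*;\hat v)+4(\Delta-\delta)\le U_k+8(\Delta-\delta).$$

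Condition on the first stage. Let $\mathcal H_n$ be the history through test $n$, and put

$$Y_n=\omega_n(\vartheta_n-\hat\theta_{X_n}),\qquad \bar Y_n=E[Y_n\mid\mathcal H_{n-k}].$$

Then

$$t'(\hat\mu-\mu(M))=\sum\omega_n(Z_n-\vartheta_n)+\sum(Y_n-\bar Y_n)+\sum\Big(\bar Y_n+\sum_ip_i\hat\theta_i-\mu(M)\Big).$$

The first sum has martingale differences. Each has second moment at most $U(\hat q;v)+4\delta\le U_k+8\Delta$.

In the second sum, terms at distance $k$ or more are orthogonal, and each has second moment at most $4\Delta^2$. Its second moment is therefore at most $8kt'\Delta^2$.

For the third sum, note that $\omega_n$ is the likelihood ratio that makes the last $k$ tests operational. Thus $\bar Y_n+\sum_ip_i\hat\theta_i$ is the failure probability of the $k$th operational test after $\mathcal H_{n-k}$. Each term is therefore at most $\beta(k)$ in absolute value.

The first two sums have mean zero, which proves unbiasedness when $\beta(k)=0$. Average over the first stage and apply Minkowski's inequality. The stated bound follows, since $U_k\ge V_{OA}>0$. □

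## Appendix D

### D.1 Proof of Theorem 2(a) and (c)

*Upper bound.* Lemma 3 gives $\overline V_k\le U_k$ and unbiasedness. Put $\alpha=1-1/k$. Every $q$ that is feasible for $W_k$ has $\chi(q)\le1/\alpha$, and $\alpha^{-(k-1)}\le e$. Hence $U_k\le eW_k$.

For (c), omit the first stage of AT-W and use $\hat\theta=\theta$. The estimate is still unbiased. On the nominal system $Y_n=0$, so its variance is $U_k/(t-k+1)$.

*Lower bound.* Let $\sigma_i=\sqrt{v_i}$. By continuity there is a $\tau>0$ for which the numbers $q_i=p_i\max(\alpha,\sigma_i/\tau)$ sum to one. Put

$$u_i=\frac{p_i\sigma_i}{q_i}=\min(\sigma_i/\alpha,\tau),\qquad W=\sum_i\frac{p_i^2v_i}{q_i}=\sum_ip_i\sigma_iu_i=\sum_iq_iu_i^2 .$$

Since $q$ is feasible, $W\ge W_k$. Whenever $q_i>\alpha p_i$ we have $u_i=\tau$, and so

$$kW=(k-1)\sum_ip_iu_i^2+\tau^2 .$$

Apply Lemma 2 with $c_i=u_i^2\le\tau^2$ and $L=kW$. Then $L-\tau^2=ET_{k-1}$. By (6), $g\ge u_X^2N_0/L$, where $N_0=N(ET_{k-1})$ is independent of $X$. Therefore

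$$\bar h\ge W\,E\sqrt{N_0/L}=\sqrt{W/k}\;E\sqrt{N_0}.$$

For $0\le a<k$, Markov's inequality gives

$$P(N_0>a)=P(T_a<ET_{k-1})\ge1-\frac a{k-1}.$$

Thus $N_0$ stochastically dominates the uniform law on $\{1,\dots,k-1\}$. Moreover $\sum_{a=1}^n\sqrt a\ge\frac23n\sqrt{n+1}$, by induction, the inductive step being $(2n+1)^2\ge4n(n+1)$. Hence $E\sqrt{N_0}\ge\frac23\sqrt k$, and $\bar h^2\ge\frac49W_k$.

Letting $t\to\infty$ and then $\delta\to0$ in (7) proves the lower bound in (a). The last claim of Lemma 2, with $\delta$ reduced if necessary, proves the lower bound in (c). □

### D.2 Proof of Theorem 2(b)

*Upper bound.* Take $q_i=p_i(1+(w_i-1)/(2k))$. Taylor expansion gives

$$\sum_i\frac{p_i^2v_i}{q_i}=V_{OT}\Big(1-\frac\kappa{2k}+O(k^{-2})\Big),\qquad\chi(q)=1+\frac\kappa{4k^2}+O(k^{-3}).$$

Hence

$$U_k\le V_{OT}\Big(1-\frac\kappa{4k}+O(k^{-2})\Big). \tag{9}$$

*Lower bound.* Apply Lemma 2 with $c_i=w_i$ and $L=k-k^{3/4}$, for large $k$. Then $H$ is bounded in $k$. Since $Ew_X=1$,

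$$\frac{\bar h}{\sqrt{V_{OT}}}=E\sqrt{w_Xg}=\frac12\Big(1+Eg-E(\sqrt g-\sqrt{w_X})^2\Big). \tag{10}$$

The expectations in the sum (6) telescope to $Eg=E\min(T_k,L)/L$. By Hoeffding's inequality,

$$1-Eg\le P(T_k<L)\le\exp(-2\sqrt k/w_{\max}^2)=o(1/k).$$

The function $(\sqrt y-1)^2$ is convex, and $N$ is independent of $X$. Jensen's inequality, applied to the integral in (6), gives

$$E(\sqrt g-\sqrt{w_X})^2\le\sup_{0\le u\le w_{\max}}E\big(\sqrt{N(L-u)/L}-1\big)^2. \tag{11}$$

Take any sequence $u=u_k\in[0,w_{\max}]$, and put $\zeta=(N(L-u)-L)/\sqrt L$. For integers $0\le a<k$, the events $\{N(L-u)>a\}$ and $\{T_a<L-u\}$ coincide. For fixed $y$, the integer $a=\lfloor L+y\sqrt L\rfloor$ is eventually in this range. The central limit theorem for $T_a$ therefore shows that $\zeta$ converges in law to a centered normal variable of variance $\kappa$, degenerate if $\kappa=0$.

The same identity of events, Hoeffding's inequality and $0\le N\le k\le2L$ give

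$$P(|\zeta|>y)\le2\exp(-c\,y^2)\qquad(y\ge y_0),$$

with $c>0$ and $y_0$ depending only on $w_{\max}$. Hence $\zeta^2$ is uniformly integrable. Now

$$L\big(\sqrt{N(L-u)/L}-1\big)^2=\frac{\zeta^2}{\big(\sqrt{N(L-u)/L}+1\big)^2}\le\zeta^2,$$

and the denominator tends to 4 in probability. The expectation of the left side thus tends to $\kappa/4$. As the sequence $u_k$ was arbitrary, the right side of (11) is $(\kappa+o(1))/(4k)$. By (10),

$$\bar h^2\ge V_{OT}\Big(1-\frac{\kappa+o(1)}{4k}\Big). \tag{12}$$

By (7) and part (a), $\bar h^2\le\underline V_k\le\overline V_k\le U_k$. Together with (9) and (12), this proves (b). □

### D.3 Proof of Theorem 3

*Upper bound.* For the stated $k$,

$$k\sim\frac{\ln t}{2\ln(1/\rho)},\qquad\sqrt t\,\rho^k\le(\ln t)^{-2},\qquad\sqrt k\,(\delta_t+t^{-1/4})=O((\ln t)^{-3/2}).$$

Also $t/t'=1+O(t^{-1/2})$. By Lemma 3, the normalized error of AT-W is at most $U_k+o(1/\ln t)$, uniformly on $\mathcal F(\rho,\delta_t)$. Now apply (9).

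*Lower bound.* Put $\delta=t^{-1/2}\ln t\le\delta_t$ and $k=\lfloor\ln(1/\delta)/\ln(1/\rho)\rfloor$. Again $k\sim\ln t/(2\ln(1/\rho))$.

Use the family of Lemma 2 with the parameters of D.2. Its members have $\beta(j)\le\delta\le\rho^j$ for $j<k$, and $\beta(j)=0$ for $j\ge k$. They therefore belong to $\mathcal F(\rho,\delta_t)$. Since $H$ is bounded, the denominator in (7) is $1+O((\ln t)^{-2})$. By (12),

$$V_t(\mathcal F(\rho,\delta_t))\ge V_{OT}\Big(1-\frac{\kappa\ln(1/\rho)+o(1)}{2\ln t}\Big).\qquad\square$$

## References

[1] J. Lv, B.-B. Yin, and K.-Y. Cai, "On the asymptotic behavior of adaptive testing strategy for software reliability assessment," *IEEE Trans. Softw. Eng.*, vol. 40, no. 4, 2014.

[2] J. D. Musa, "Operational profiles in software-reliability engineering," *IEEE Softw.*, vol. 10, no. 2, pp. 14–32, 1993.

[3] K.-Y. Cai, Y.-C. Li, and K. Liu, "Optimal and adaptive testing for software reliability assessment," *Inform. Softw. Technol.*, vol. 46, no. 15, pp. 989–1000, 2004.

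[4] J. Neyman, "On the two different aspects of the representative method," *J. Roy. Statist. Soc.*, vol. 97, no. 4, pp. 558–625, 1934.

[5] P. Étoré and B. Jourdain, "Adaptive optimal allocation in stratified sampling methods," *Methodol. Comput. Appl. Probab.*, vol. 12, no. 3, pp. 335–360, 2010.

[6] A. Carpentier, R. Munos, and A. Antos, "Adaptive strategy for stratified Monte Carlo sampling," *J. Mach. Learn. Res.*, vol. 16, pp. 2231–2271, 2015.

[7] T. B. Armstrong, "Asymptotic efficiency bounds for a class of experimental designs," arXiv:2205.02726, 2022.

[8] W. J. Gutjahr, "Importance sampling of test cases in Markovian software usage models," *Probab. Eng. Inform. Sci.*, vol. 11, no. 1, pp. 19–36, 1997.

[9] P. Glynn, R. Johari, and M. Rasouli, "Adaptive experimental design with temporal interference: A maximum likelihood approach," arXiv:2006.05591, 2020.

[10] J. P. Hanna, P. S. Thomas, P. Stone, and S. Niekum, "Data-efficient policy evaluation through behavior policy search," in *Proc. Int. Conf. Mach. Learn.*, 2017.

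[11] S. D. Liu, C. Chen, and S. Zhang, "Doubly optimal policy evaluation for reinforcement learning," in *Proc. Int. Conf. Learn. Representations*, 2025, arXiv:2410.02226.

[12] Y. Hu and S. Wager, "Off-policy evaluation in partially observed Markov decision processes under sequential ignorability," *Ann. Statist.*, vol. 51, no. 4, 2023, arXiv:2110.12343.

[13] S. G. Henderson and P. W. Glynn, "Approximating martingales for variance reduction in Markov process simulation," *Math. Oper. Res.*, vol. 27, no. 2, pp. 253–271, 2002.

[14] M. Dudík, J. Langford, and L. Li, "Doubly robust policy evaluation and learning," in *Proc. Int. Conf. Mach. Learn.*, 2011.

[15] T. Hesterberg, "Weighted average importance sampling and defensive mixture distributions," *Technometrics*, vol. 37, no. 2, pp. 185–194, 1995.

[16] T. Li, C. Shi, J. Wang, F. Zhou, and H. Zhu, "Optimal treatment allocation for efficient policy evaluation in sequential decision making," arXiv:2311.02532, 2023.

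[17] P. Jajoo, "Exponential hardness of off-policy evaluation under history-dependent logging," arXiv:2609.19135, 2026.

[18] K. Goševa-Popstojanova and K. S. Trivedi, "Failure correlation in software reliability models," *IEEE Trans. Rel.*, vol. 49, no. 1, pp. 37–48, 2000.

[19] K. Salako and X. Zhao, "The unnecessity of assuming statistically independent tests in Bayesian software reliability assessments," *IEEE Trans. Softw. Eng.*, vol. 49, no. 4, 2023.

[20] M. Gevers and L. Ljung, "Optimal experiment designs with respect to the intended model application," *Automatica*, vol. 22, no. 5, pp. 543–554, 1986.

[21] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.
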